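# Short Convergence Proofs for the Newton Proposal via Its Remainder Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton proposal of Xiang et al. (2023) uses finite differences to guide a Markov chain on a discrete space. It comes with two theorems: a bias bound for the unadjusted chain and an efficiency bound for the Metropolis-adjusted chain. We derive short, self-contained proofs from one expression for the proposal. The efficiency theorem is obtained at full strength, without invoking a Peskun-type theorem. For the unadjusted chain in dimension $d$, a triangle inequality bounds the bias by $(1+\varepsilon)^d-1$, where $\varepsilon=e^{-1/(2\alpha)-\lambda_{\min}/2}$. This implies the published bound $Z\varepsilon$ whenever the normalizing constant satisfies $Z\ge 2d$. Some restriction is unavoidable, because we show that the published bound is false in general.

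## 1 INTRODUCTION

Informed proposals use local information about a target distribution to choose the next state of a Markov chain. The locally-balanced proposal (Zanella, 2020) uses exact likelihood ratios, which are costly when many coordinates may change. The Newton proposal (Xiang et al., 2023) linearizes the log-ratio with finite differences, so the coordinates can be sampled independently. The resulting sampler is called MANA when it includes a Metropolis-Hastings (MH) step, and UNA when it does not.

Xiang et al. state one theorem for each sampler, and we treat both. Their proof for UNA estimates a ratio of sums state by state, in two cases. Their proof for MANA computes both MH kernels, compares them branch by branch, and then cites a comparison theorem. It is natural to ask how much of this work is needed.

Very little is needed once the proposal is written in terms of the remainder of the linearization. A symmetric remainder gives the result for UNA, and a bounded remainder gives the result for MANA. This note contributes the following.

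- **MANA.** We prove the variance and spectral gap bounds with the original hypothesis and constant. No acceptance ratio is computed and no comparison theorem is assumed.
- **UNA.** We prove reversibility, convergence and the exponential rate with no case distinction. The new step is that the square-root likelihood ratio of any fixed flip is a unit vector in $L^2(\pi)$. The resulting bound also controls the $\chi^2$-divergence.
- **A correction.** The published inequality for UNA cannot be proved as printed, since a product distribution violates it. We locate the faulty step and recover the inequality for every target on which that step holds at all states.

## 2 RELATED WORK

**Bias of Unadjusted Samplers.** Zanella (2020) observed that the stationary law of a locally-balanced proposal is the target reweighted by the proposal's normalizer. Zhang et al. (2022, Theorem 5.1) stated the bound $Z\varepsilon$ for the discrete Langevin proposal, and Theorem 1 of Xiang et al. is its counterpart for finite differences. Our counterexample applies to both statements. Li and Zhang (2026) treat a generalization of the sampler for small stepsizes, with a constant that depends on the model. Gissler et al. (2026) bound the Wasserstein bias for a modified score under a weak-dependence condition.

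**Probabilistic Cellular Automata.** In spin variables, UNA is the type of parallel dynamics studied by Dai Pra et al. (2012), whose argument is the closest to ours. Their equation (21) bounds the bias by the standard deviation of the normalizer divided by its mean, and we borrow this step. They control that ratio through Dobrushin's condition and Föllmer's covariance estimate, which gives a better dependence on $d$ for weak interactions. We use the triangle inequality, which applies to all interactions.

**Comparison of Reversible Chains.** The original proof for MANA follows Grathwohl et al. (2021) and rests on Theorem 2 of Zanella (2020), an extension of the ordering of Peskun (1973). Our proof for MANA uses two known ideas. The first is the symmetric form of the MH kernel (Tierney, 1998), which Livingstone and Zanella (2022, Lemma A.1 of the arXiv version) use to pass from proposals to spectral gaps. The second is the completion of a square that underlies the variational formula for the asymptotic variance (Caracciolo et al., 1990; Andrieu and Vihola, 2016). We apply it directly to one function, so the variational formula itself is not needed. Here we claim a shorter complete derivation, not a new comparison principle.

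## 3 PRELIMINARY

The target is $\pi(x)=e^{U(x)}/Z$ on $\Theta=\{0,\dots,K-1\}^d$, where $K\ge2$. We write $\|\cdot\|$ for the Euclidean norm, and set
$$
\langle f,g\rangle_\pi=\sum_x\pi(x)f(x)g(x),\qquad \|f\|_\pi^2=\langle f,f\rangle_\pi .
$$

**Finite Difference and Remainder.** Let $\Delta[U](x)\in\mathbb R^d$ be the vector of finite differences of $U$ at $x$. On $\{0,1\}^d$, its $i$-th entry is the value of $U$ with $x_i$ set to $1$ minus the value with $x_i$ set to $0$. It therefore equals $\nabla F(x)$, where $F$ is the multilinear extension of $U$. The remainder is
$$
R(x,y)=U(y)-U(x)-\Delta[U](x)^\top(y-x).
$$

**The Two Proposals.** For a stepsize $\alpha>0$, the locally-balanced proposal and the Newton proposal are
$$
q_0(y\mid x)\propto\exp\Big(\frac{U(y)-U(x)}2-\frac{\|y-x\|^2}{2\alpha}\Big),
$$
$$
q(y\mid x)=\frac1{z(x)}\exp\Big(\frac{\Delta[U](x)^\top(y-x)}2-\frac{\|y-x\|^2}{2\alpha}\Big),
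$$
where $z(x)$ normalizes over $y\in\Theta$. Substituting the definition of $R$ gives the expression behind both proofs:
$$
z(x)\,q(y\mid x)=\sqrt{\frac{\pi(y)}{\pi(x)}}\;k(x,y),\qquad
k(x,y)=\exp\Big(-\frac{R(x,y)}2-\frac{\|y-x\|^2}{2\alpha}\Big).\tag{1}
$$

**MH Kernels.** The MH kernel $P$ of a proposal $p$ is the stochastic matrix determined by
$$
\pi(x)P(x,y)=\min\{\pi(x)p(y\mid x),\ \pi(y)p(x\mid y)\},\qquad x\ne y.\tag{2}
$$
Let $Q$ and $\tilde Q$ be the MH kernels of $q_0$ and $q$. UNA has transition kernel $q$, and MANA has transition kernel $\tilde Q$.

## 4 THEORETICAL ANALYSIS

Section 4.1 concerns the bias of UNA, and Section 4.2 the efficiency of MANA. The theorems are numbered as in Xiang et al. (2023) and are proved in Appendices A and B.

### 4.1 Asymptotic Bias of UNA

The targets here are second-order modular set functions. That is, $\Theta=\{0,1\}^d$ and the multilinear extension of $U$ is $F(x)=x^\top Ax+b^\top x$, with $A$ symmetric. Let $\lambda_{\min}$ be the least eigenvalue of $A$, and put
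$$
\varepsilon=\exp\Big(-\frac1{2\alpha}-\frac{\lambda_{\min}}2\Big).
$$

**Theorem 1.** *For every $\alpha>0$, UNA is reversible with respect to $\pi_\alpha=\pi z/\mathbb E_\pi z$, and*
$$
\|\pi_\alpha-\pi\|_1\le\Big\|\frac{\pi_\alpha}{\pi}-1\Big\|_\pi\le(1+\varepsilon)^d-1 .
$$
*In particular, $\pi_\alpha\to\pi$ at rate $O(e^{-1/(2\alpha)})$ as $\alpha\to0$.*

The bound involves neither $b$ nor $Z$. For small $\alpha$ it is asymptotic to $d\varepsilon$, whereas $Z$ is often exponential in $d$. The published inequality follows unless $Z$ is small.

**Corollary 1.** *If $Z\ge\min\{2d,\,2^d-1\}$, then $\|\pi_\alpha-\pi\|_1\le Z\varepsilon$ for every $\alpha>0$.*

This covers every $U$ whose average over the cube is nonnegative, since Jensen's inequality then gives $Z\ge2^d$. The hypothesis on $Z$ cannot be dropped.

**Example.** Take $d\ge2$, $A=0$, $b_i=-\log d$ and $\alpha=1/\log d$. Then $\varepsilon=d^{-1/2}$ and $Z=(1+1/d)^d<e$, so $Z\varepsilon\to0$ as $d\to\infty$.

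Under UNA the coordinates evolve independently. A $0$ flips with probability $1/(d+1)$ and a $1$ flips with probability $1/2$. At stationarity, each coordinate is therefore $0$ with probability $(d+1)/(d+3)$. Under $\pi$ this probability is $d/(d+1)$. Comparing the masses of the all-zero state gives
$$
\|\pi_\alpha-\pi\|_1\ge2\Big[\Big(\frac d{d+1}\Big)^d-\Big(\frac{d+1}{d+3}\Big)^d\Big]\longrightarrow2(e^{-1}-e^{-2})>0 .
$$
Hence no constant multiple of $Z\varepsilon$ bounds the bias in all dimensions. At $d=100$ the bias exceeds $0.45$, while $Z\varepsilon<0.28$.

### 4.2 Efficiency of MANA

Now $U$ and $K$ are arbitrary. Let $P$ be a $\pi$-reversible kernel with second largest eigenvalue $\lambda_2$, and let $(X_t)$ be its stationary chain. Define
$$
\operatorname{var}_\pi(h,P)=\lim_{T\to\infty}\frac1T\operatorname{var}\Big(\sum_{t=1}^Th(X_t)\Big),\qquad\operatorname{Gap}(P)=1-\lambda_2 .
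$$

**Theorem 2.** *Suppose that $|R(x,y)|\le\frac L2\|y-x\|^2$ for all $x,y\in\Theta$. Let $D$ be the diameter of $\Theta$ and $c=e^{-LD^2/2}$. Then*

1. $\operatorname{var}_\pi(h,\tilde Q)\le\dfrac{\operatorname{var}_\pi(h,Q)}c+\dfrac{1-c}c\operatorname{var}_\pi(h)$ *for every $h:\Theta\to\mathbb R$;*
2. $\operatorname{Gap}(\tilde Q)\ge c\operatorname{Gap}(Q)$.

**Remark.** The hypothesis is the "Lipschitz-like" condition of Xiang et al., as their appendix defines it. They write $D=\sup_y\|y-x\|$ and use it as a bound valid at every $x$, so it is the diameter. Theorem 2 is thus their statement in full.

## 5 CONCLUSION

Both guarantees for the Newton proposal reduce to elementary inequalities in $L^2(\pi)$. The efficiency bound for MANA holds as published and follows by expanding one square. The bias bound for UNA follows from the triangle inequality. Its published rate in $\alpha$ is correct, but the prefactor $Z$ requires a condition such as the one in Corollary 1.

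## A Proof of Theorem 1 and Further Details

### A.1 Proof of Theorem 1

Since $F$ is quadratic, $R(x,y)=(y-x)^\top A(y-x)$. Thus $k$ is symmetric, $k(x,x)=1$, and $k(x,y)\le\varepsilon^{\|y-x\|^2}$. By (1),
$$
\pi(x)z(x)q(y\mid x)=\sqrt{\pi(x)\pi(y)}\,k(x,y).
$$
The right side is symmetric in $x$ and $y$, which proves reversibility with respect to $\pi_\alpha$.

For $S\subseteq\{1,\dots,d\}$, let $x^S$ be $x$ with the coordinates in $S$ flipped, and let $u_S(x)=\sqrt{\pi(x^S)/\pi(x)}$. Flipping $S$ permutes the cube, so
$$
\|u_S\|_\pi^2=\sum_x\pi(x^S)=1 .
$$
Summing (1) over $y$ gives $0\le z-1\le\sum_{S\ne\emptyset}\varepsilon^{|S|}u_S$. Therefore
$$
\|\pi_\alpha-\pi\|_1\le\Big\|\frac{\pi_\alpha}\pi-1\Big\|_\pi
=\frac{\|z-\mathbb E_\pi z\|_\pi}{\mathbb E_\pi z}
\le\|z-1\|_\pi
\le\sum_{S\ne\emptyset}\varepsilon^{|S|}=(1+\varepsilon)^d-1 .
$$
The first inequality is Cauchy-Schwarz. The second holds because $\mathbb E_\pi z\ge1$ and the mean is the constant closest to $z$. The third is the triangle inequality. ∎

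### A.2 Proof of Corollary 1

The distance never exceeds $2$, so assume $Z\varepsilon<2$. By Theorem 1, it suffices to show that $\varphi(\varepsilon)=((1+\varepsilon)^d-1)/\varepsilon$ is at most $Z$. This polynomial has nonnegative coefficients, so it is nondecreasing.

If $Z\ge2d$, then $\varepsilon<1/d$ and $\varphi(\varepsilon)\le\varphi(1/d)\le(e-1)d\le Z$. Otherwise $2^d-1\le Z<2d$, so $d\le2$. For $d=1$ we have $\varphi=1\le Z$. For $d=2$ we have $\varepsilon<2/3$, so $\varphi=2+\varepsilon<3\le Z$. ∎

### A.3 The Faulty Step in the Published Argument

The proof of Xiang et al. uses the inequality
$$
\sum_{y\ne x}e^{(F(y)-F(x))/2}\le Z .
$$
At a minimizer $x$ of $F$, the left side is at least $2^d-1$. If the inequality holds at all states, then $Z\ge2^d-1$ and Corollary 1 applies. In the example of Section 4.1 it fails at the all-one state, because $Z<e<2^d-1$.

### A.4 Categorical Variables

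The argument of A.1 extends beyond set functions. Suppose each coordinate takes $K$ values at mutual distance at least $1$, such as integers, spins or one-hot vectors. Suppose also that the energy is a quadratic $F$, that the proposal uses $\nabla F$, and that $\varepsilon\le1$.

Label the values by $\mathbb Z_K$, and replace flips by the cyclic shifts $x\mapsto x\oplus v$ with $v\in\mathbb Z_K^d$. Each shift permutes $\Theta$, and $k(x,x\oplus v)\le\varepsilon^m$ when $v$ has $m$ nonzero entries. The same proof gives reversibility and
$$
\|\pi_\alpha-\pi\|_1\le(1+(K-1)\varepsilon)^d-1\le(|\Theta|-1)\,\varepsilon .
$$

## B Proof of Theorem 2

### B.1 Preliminaries

Let $H$ be the space of functions with $\pi$-mean zero. Let $P$ be $Q$ or $\tilde Q$, with proposal $p$. By (2), $P$ is self-adjoint on $H$ and
$$
\langle f,(I-P)f\rangle_\pi=\frac12\sum_{x,y}\min\{\pi(x)p(y\mid x),\,\pi(y)p(x\mid y)\}\,(f(x)-f(y))^2 .\tag{3}
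$$
The least eigenvalue of $I-P$ on $H$ is $\operatorname{Gap}(P)$. It is therefore the minimum of (3) over unit vectors $f\in H$.

All entries of $P$ are positive, so $P^th\to0$ geometrically for $h\in H$. Hence $(I-P)^{-1}=\sum_{t\ge0}P^t$ on $H$. Summing the autocovariances gives
$$
\operatorname{var}_\pi(h,P)+\operatorname{var}_\pi(h)=2\sum_{t\ge0}\langle h,P^th\rangle_\pi=2\langle h,(I-P)^{-1}h\rangle_\pi .\tag{4}
$$

### B.2 The Comparison

By hypothesis, $c^{1/2}\le e^{-R/2}\le c^{-1/2}$. So (1) gives
$$
q(y\mid x)=\frac{q_0(y\mid x)\,e^{-R(x,y)/2}}{\sum_{y'}q_0(y'\mid x)\,e^{-R(x,y')/2}}\ge c\,q_0(y\mid x).
$$
By (3), it follows that
$$
\langle f,(I-\tilde Q)f\rangle_\pi\ge c\,\langle f,(I-Q)f\rangle_\pi\qquad\text{for all }f\in H.\tag{5}
$$
Minimizing over unit vectors proves part 2.

For part 1, subtract a constant so that $h\in H$. Put $g=(I-Q)^{-1}h$ and $\tilde g=(I-\tilde Q)^{-1}h$. Expanding a square and applying (5) to $\tilde g$ gives
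$$
\begin{aligned}
0&\le\langle g-c\tilde g,\,(I-Q)(g-c\tilde g)\rangle_\pi\\
&=\langle h,g\rangle_\pi-2c\langle h,\tilde g\rangle_\pi+c^2\langle\tilde g,(I-Q)\tilde g\rangle_\pi\\
&\le\langle h,g\rangle_\pi-c\langle h,\tilde g\rangle_\pi .
\end{aligned}
$$
By (4), this says that
$$
c\,\big(\operatorname{var}_\pi(h,\tilde Q)+\operatorname{var}_\pi(h)\big)\le\operatorname{var}_\pi(h,Q)+\operatorname{var}_\pi(h),
$$
which is part 1. ∎
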